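# Non-parametric Models for Functions with Values in a Convex Set: Linear, Quadratic, Cubic or Impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marteau-Ferey, Bach and Rudi showed that non-negative functions can be modeled while keeping four properties of linear models: convexity, universality, a representer theorem, and explicit derivatives and integrals. They extended their model to outputs in polyhedral cones. We determine for which closed convex output sets such a model exists, and how large it must be. If the set lies between two parallel hyperplanes, as an interval or a simplex does, then no smooth model has these properties. Every other convex set has such a model, of degree at most three in the features. Among kernel models, the smallest representation for $n$ observations has size of order $n$, $n^2$ or $n^3$, and we characterize each case. Size $n^2$ is enough for a polyhedron exactly when it is a translated cone. It is enough for the epigraph of a convex function of one variable exactly when the conjugate function is operator convex. For non-negative functions, the known size $n(n+1)/2$ is exactly optimal.

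## 1 Introduction

Many learning problems require a function whose values lie in a convex set $\mathcal Y$ at every input. For $\mathcal Y=\mathbb R_+$, Marteau-Ferey, Bach and Rudi [1] use the functions $\phi(x)^\top A\phi(x)$, where $\phi$ is a feature map and $A\succeq0$. This model leads to convex problems, is universal, and reduces exactly to $n(n+1)/2$ parameters on $n$ observations. It extends to polyhedral cones [1] and to the cone of positive semi-definite matrices [2].

The problem is posed in [1] for general convex sets, and many of these are not cones. Class probabilities lie in a simplex. Covering constraints define polyhedra with several vertices. Variational formulas for divergences involve pairs of functions with values in an epigraph. We ask how far the results of [1] extend to such sets.

Our contributions are the following.

- We prove that no model has the four properties listed in [1], as formalized in Sec. 2, if some non-zero linear form is bounded on $\mathcal Y$. The model need not be based on a kernel (Thm. 4).
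- For every other closed convex set, we construct a model with all four properties. It has degree at most three in the features, whatever the dimension or shape of $\mathcal Y$ (Thms. 1 and 2).
- We characterize the sets for which degree two is enough (Thms. 2, 3 and 5).
- We prove matching lower bounds on the size of the representer theorem of a kernel model (Thm. 5).

The outcome is summarized below. Quadratic sets are defined in Sec. 4.

| Output set | Optimal size | Examples |
|---|---|---|
| The whole space | $\Theta(n)$ | $\mathbb R^p$ |
| Any other quadratic set | $\Theta(n^2)$ | Cones; epigraphs of $\alpha^2$, $e^\alpha$, $\log(1+e^\alpha)$ |
| Not quadratic, not in a slab | $\Theta(n^3)$ | $\{y\in\mathbb R_+^2: y_1+y_2\ge1\}$; epigraphs of $\alpha^4$, $\alpha\log\alpha$ |
| In a slab | No model | Intervals, simplices, $[0,1]\times\mathbb R_+$ |

## 2 Background

Let $\mathcal X=[0,1]^d$, and let $\mathcal Y\subseteq\mathbb R^p$ be closed and convex, with $d,p\ge1$. We assume that $\mathcal Y$ has non-empty interior; otherwise one works in its affine hull. We say that $\mathcal Y$ *lies in a slab* if some non-zero linear form is bounded on it.

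A *model* consists of a convex subset $\Theta$ of a real vector space, continuous functions $f_\theta:\mathcal X\to\mathcal Y$ for $\theta\in\Theta$, and a regularizer $\Omega:\Theta\to[0,\infty)$. It is trained by solving

$$\min_{\theta\in\Theta}\ L(f_\theta(x_1),\dots,f_\theta(x_n))+\Omega(\theta),\tag{1}$$

where $L$ is lower semi-continuous and bounded below. A *least-squares problem* has $L(z)=\mu\sum_i\|z_i-y_i\|^2$, with $\mu>0$ and $y_i\in\mathcal Y$. Lower bounds require precise versions of the four properties of [1]. We use the following ones.

**P1. Convexity.** The first term of (1) is convex in $\theta$ whenever $L$ is convex. Taking $L$ linear shows that this holds exactly when $f_\theta(x)$ is affine in $\theta$.

**P2. Universality.** The functions $f_\theta$ are dense in $C(\mathcal X,\mathcal Y)$ for the uniform norm.

**P3. Representer theorem.** For each $n$ there is a number $N(n)$ with the following property. Given $x_1,\dots,x_n$, some subspace of dimension at most $N(n)$ contains a solution of (1) for every $L$. The subspace may depend on the points in any way.

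**P4. Differentiability.** The functions $f_\theta$ are $C^1$, and their derivatives are uniformly bounded and equicontinuous on each set $\{\Omega\le R\}$. This replaces the informal requirement of closed forms in [1]. It holds for linear models and for the model of [1] when the feature map is $C^1$. Our construction also has closed forms.

**Kernel models.** Let $\mathcal H$ be a separable Hilbert space, and let $\phi:\mathcal X\to\mathcal H$ be continuous, with kernel $k(x,x')=\phi(x)^\top\phi(x')$. We always assume that $\phi$ is *universal*, meaning that the functions $w^\top\phi$ are dense in $C(\mathcal X)$ [3], and that $\|\phi(x)\|=1$. The Gaussian and Abel kernels qualify, and so does any universal map after division by its norm.

A *kernel model* has the form $f_\theta=T_\theta\circ\phi$, where $T_\theta$ is a continuous map from the unit sphere of $\mathcal H$ to $\mathcal Y$. The constraint then holds whichever feature map is used.

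For distinct points, $\mathcal H_n=\operatorname{span}\{\phi(x_1),\dots,\phi(x_n)\}$ has dimension $n$. We identify it with $\mathbb R^n$ through an orthonormal basis.

**Definition 1.** A kernel model has a *representation of size $s$ for $n$ points* if there is an $s$-dimensional space $V\subset C(S^{n-1},\mathbb R^p)$ such that:

- $V$ is stable under $T\mapsto T\circ O$ for every orthogonal matrix $O$;
- every least-squares problem on $n$ distinct points has a solution $\theta$ for which the restriction of $T_\theta$ to the unit sphere of $\mathcal H_n$ belongs to $V$.

The first condition says that the choice of basis, or equivalently of a factorization of the kernel matrix, does not matter. For linear models $V$ consists of the linear maps. In [1, Thm. 1] it consists of the quadratic forms.

### 2.1 Existing models for constrained outputs

**Generalized linear models.** Composing a linear model with a smooth link onto the interior of $\mathcal Y$, such as the logistic function, gives P2–P4 but loses P1.

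**Quadratic models for cones.** The model $\phi^\top A\phi$ appears in [4]. Its representer theorem and universality are proved in [1], and matrix-valued outputs are treated in [2]. These constructions use the stability of a cone under sums and positive scalings.

**Quadratic models for epigraphs.** Bach [5] bounds $f$-divergences by optimizing over pairs of quadratic forms with values in an epigraph, and obtains spectral formulas when $f$ is operator convex. This is the closest antecedent of Thm. 3(b), which shows that operator convexity is both necessary and sufficient for universality.

**Covering methods.** Aubin-Frankowski and Szabó [6] enforce constraints everywhere, including bounds, by imposing conic constraints on a finite covering. The size of their representation depends on the covering, which must be refined to gain accuracy.

Necessary conditions for representer theorems have been studied for regularizers of unconstrained linear models [7]. We know of no earlier result of this kind for output sets.

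## 3 Proposed Model for Convex Output Sets

Call a function $q:\mathcal H\to\mathbb R$ *certified*, and write $q\in\mathcal C$, if on every finite-dimensional subspace it has the form

$$q(u)=\sigma_0(u)+(1-\|u\|^2)\,\sigma_1(u).\tag{2}$$

Here $\sigma_0$ is a sum of squares of polynomials of degree at most two, and $\sigma_1$ is a sum of squares of affine functions. This is a standard certificate of non-negativity on the unit ball [8]. The set $\mathcal C$ is a convex cone.

Let $\mathcal L$ be the set of affine functions on $\mathbb R^p$ that are non-negative on $\mathcal Y$. For $t\in\{1,2,3\}$, let $A=(A_0,\dots,A_t)$, where $A_j$ is a symmetric Hilbert–Schmidt $j$-linear map from $\mathcal H^j$ to $\mathbb R^p$. The *model of degree $t$* is

$$T_A(u)=\sum_{j=0}^tA_j[u,\dots,u],\qquad f_A=T_A\circ\phi,\qquad \Theta_t=\{A:\ \ell\circ T_A\in\mathcal C\ \text{ for all }\ell\in\mathcal L\}.\tag{3}$$

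Its regularizer is $\Omega(A)=\lambda\sum_j\|A_j\|_F^2$, with $\lambda>0$.

The set $\Theta_t$ is convex and $f_A$ is linear in $A$, so P1 holds. Since $\mathcal Y$ is the intersection of the sets $\{\ell\ge0\}$, the map $T_A$ sends the unit ball into $\mathcal Y$ for every $A\in\Theta_t$.

### 3.1 Finite-dimensional representation

**Theorem 1 (Representer theorem, P3 and P4).** *For the model (3), problem (1) has a solution of the form*

$$f(x)=\sum_{j=0}^t\ \sum_{i_1,\dots,i_j=1}^n B_{i_1\dots i_j}\,k(x,x_{i_1})\cdots k(x,x_{i_j}),\qquad B_{i_1\dots i_j}\in\mathbb R^p.\tag{4}$$

*Property P3 holds with $N(n)=p\binom{n+t}{t}$, and the model has a representation of at most this size. If $\mathcal Y$ is a polyhedron, the constraint reduces to linear equations and two linear matrix inequalities per facet, of orders at most $\binom{n+2}2$ and $n+1$. If $\phi$ is $C^1$, then P4 holds.*

The proof is in Appendix B.1. By (4), derivatives and integrals of $f$ reduce to those of products of at most three kernel functions, which are explicit for the Gaussian kernel. Each coordinate of $f_A$ is also a linear model for the kernel $\sum_{j\le t}k^j\le4$. The usual dimension-free Rademacher bounds therefore apply, as in [1, Thm. 5].

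## 4 Approximation Properties of the Model

The degree needed for universality depends on an interpolation property of $\mathcal Y$.

**Definition 2.** A tuple $(y_1,\dots,y_m)\in\mathcal Y^m$ is *interpolable* if its entries lie in the image of a polynomial map $Q:\mathbb R^N\to\mathcal Y$ of degree at most two, for some $N$. The set $\mathcal Y$ is *quadratic* if every finite tuple is interpolable.

A bounded polynomial is constant, so a quadratic set does not lie in a slab.

**Theorem 2 (Universality, P2).** *The model of degree $t$ is universal in each of the following cases:*

*(a) $t=1$ and $\mathcal Y=\mathbb R^p$;*

*(b) $t=2$ and $\mathcal Y$ is quadratic;*

*(c) $t=3$ and $\mathcal Y$ does not lie in a slab.*

The proof is in Appendix B.2. Part (c) rests on the following identity, for a linear form $g$ and an operator $G$:

$$\|g(u)u-Gu\|^2+(1-\|u\|^2)\,g(u)^2\;=\;g(u)^2-2g(u)\,u^\top Gu+\|Gu\|^2.\tag{5}$$

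The left side is certified, and the right side has degree only three. By universality, $G$ can be chosen so that this polynomial almost vanishes on $\phi(\mathcal X)$. We add such polynomials along unbounded directions of $\mathcal Y$ and of its projections. This enforces the constraint on the whole ball while barely changing the modeled function.

The next result makes Definition 2 explicit for two families (proof in Appendix B.3).

**Theorem 3 (Quadratic sets).**

*(a) Every translate of a closed convex cone is quadratic. A polyhedron that is not a translated cone contains a pair that is not interpolable.*

*(b) Let $\mathcal Y\subset\mathbb R^2$ be the epigraph of a closed convex function $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ that is not affine on $\mathbb R$. Then $\mathcal Y$ is quadratic if and only if the Fenchel conjugate $\psi^*$ is operator convex on the interior of its domain.*

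**Example 1.** The functions $s^2$, $s\log s$ and $-\log s$ are operator convex. Hence the epigraphs of $\alpha^2$, $e^\alpha$, $\log(1+e^\alpha)$ and $-\log\alpha$ are quadratic. On the whole line, only polynomials of degree at most two can be operator convex. Hence the epigraphs of $\cosh\alpha$, of $\alpha\log\alpha$, and of $|\alpha|^r$ with $1<r\ne2$ are not quadratic. They do not lie in a slab, so Thm. 2(c) applies to them.

## 5 Lower Bounds: Bounded Outputs and Size of the Representation

We first show that the sets left out by Thm. 2 cannot be reached by another construction (proof in Appendix B.4).

**Theorem 4 (Existence of a model).** *A model with values in $\mathcal Y$ satisfying P1–P4 exists if and only if $\mathcal Y$ does not lie in a slab.*

The impossibility proof uses P3 only for least-squares problems on two points. It still applies if the subspace contains only a solution whose objective is within a fixed factor of the optimum.

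**Remark 1 (Each property is needed).** Take $\mathcal Y=[0,1]$ and the Gaussian kernel.

- The logistic generalized linear model fails only P1.
- The model $\phi^\top A\phi$, with $A$ Hilbert–Schmidt and $0\preceq A\preceq I$, fails only P2.
- The linear model constrained by $0\le w^\top\phi\le1$ on $\mathcal X$ fails only P3.
- For $d=1$, the $[0,1]$-valued Sobolev functions with $\Omega(f)=\int (f')^2$ fail only P4, since (1) has piecewise linear solutions.

We next show that the sizes in Thm. 1 are optimal. The maps $T_\theta$ are not assumed to be polynomials, and $\Omega$ is arbitrary (proof in Appendix B.5).

**Theorem 5 (Size of a representation).** *Suppose that a kernel model satisfies P2 and has a representation of size $s$ for $n\ge3$ points. Then:*

*(a) $\mathcal Y$ does not lie in a slab, and $s\ge n$.*

*(b) If $\mathcal Y\ne\mathbb R^p$, then $s\ge n(n+1)/2-1$. If $\mathcal Y=\mathbb R_+$, then $s\ge n(n+1)/2$, with equality only if $V$ is the space of quadratic forms.*

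*(c) If some tuple of at most $n-1$ points of $\mathcal Y$ is not interpolable, then $s\ge n(n-1)(n+4)/6$.*

Thms. 1, 2 and 5 give the table of Sec. 1. In its first three rows, the upper and lower bounds differ by a factor of at most $p+o(1)$ as $n\to\infty$. In particular, the representer theorem of [1] for $\mathbb R_+$ cannot be shortened by a single parameter. Among polyhedra, the cones treated in [1, Thm. 6] and their translates are the only sets with a universal kernel model of size $o(n^3)$.

**Remark 2 (Scope).** Thm. 4 concerns all models. The exponents in Thm. 5 concern representations in the sense of Definition 1, and we do not claim them for constructions tailored to one input space. For non-polyhedral $\mathcal Y$, the reduced problem is finite-dimensional with a convex feasible set, but may have infinitely many constraints. Like [1, Thm. 3], Thm. 2 gives no rate of approximation.

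## References

[1] U. Marteau-Ferey, F. Bach, A. Rudi. Non-parametric models for non-negative functions. *NeurIPS*, 2020. arXiv:2007.03926.

[2] B. Muzellec, F. Bach, A. Rudi. Learning PSD-valued functions using kernel sums-of-squares. arXiv:2111.11306, 2021.

[3] C. A. Micchelli, Y. Xu, H. Zhang. Universal kernels. *JMLR* 7, 2006.

[4] J. A. Bagnell, A.-m. Farahmand. Learning positive functions in a Hilbert space. *NIPS Workshop on Optimization*, 2015.

[5] F. Bach. Sum-of-squares relaxations for information theory and variational inference. arXiv:2206.13285, 2022.

[6] P.-C. Aubin-Frankowski, Z. Szabó. Handling hard affine SDP shape constraints in RKHSs. arXiv:2101.01519, 2021.

[7] A. Argyriou, C. A. Micchelli, M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *JMLR* 10, 2009.

[8] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.

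[9] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Chapter 1. Springer, 2013.

[10] J. J. Moré. Generalizations of the trust region problem. *Optim. Methods Softw.* 2, 1993.

[11] F. Kraus. Über konvexe Matrixfunktionen. *Math. Z.* 41, 1936.

[12] J. Bendat, S. Sherman. Monotone and convex operator functions. *Trans. Amer. Math. Soc.* 79, 1955.

[13] N. Z. Shor. Class of global minimum bounds of polynomial functions. *Cybernetics* 23, 1987.

## Appendix A. Notation and basic facts

Let $\mathcal P$ be the space of polynomials of degree at most three in finitely many continuous linear forms on $\mathcal H$. Their coefficient tensors have finite rank, and so are Hilbert–Schmidt. We write $\|q\|_\phi=\sup_x|q(\phi(x))|$.

The *polarization* of a polynomial map $Q$ of degree at most two is the symmetric map $Y(u,u')$, affine in each variable, with $Y(u,u)=Q(u)$. A *recession direction* of a convex set $U$ is a non-zero vector $e$ with $U+\mathbb R_+e\subseteq U$. An unbounded convex set that is open or closed has one.

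We use three classical results.

**(F1) Spherical harmonics** [9]. Let $n\ge3$. A finite-dimensional subspace of $C(S^{n-1})$ that is stable under the orthogonal group is a direct sum of full spaces of spherical harmonics. The dimension $D_j$ of the space of degree $j$ increases strictly with $j$, and

$$D_0=1,\qquad D_1=n,\qquad D_2=\tfrac12n(n+1)-1,\qquad D_3=\tfrac16n(n-1)(n+4).$$

**(F2) S-lemma on the sphere** [10]. Let $q$ be a polynomial of degree at most two on $\mathbb R^n$ that is non-negative on $S^{n-1}$. Then $q(u)-\gamma(1-\|u\|^2)\ge0$ on $\mathbb R^n$ for some $\gamma\in\mathbb R$.

**(F3) Operator convexity** [11, 12]. A continuous function $g$ on an open interval $I$ is *operator convex* if $g(\frac{M+M'}2)\preceq\frac{g(M)+g(M')}2$ for all Hermitian matrices of equal size with spectra in $I$. Such a function is real analytic. If $I=\mathbb R$, it is a polynomial of degree at most two. A smooth function $g$ is operator convex if and only if the matrix of second divided differences $(g[s_i,s_j,r])_{i,j\le m}$ is positive semi-definite for all $m$ and all $r,s_1,\dots,s_m\in I$.

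The following lemma restates Definition 2 in terms of matrices.

**Lemma 1.** *A tuple $(y_1,\dots,y_m)$ is interpolable if and only if it is the diagonal of a symmetric array of vectors $Y_{ij}\in\mathbb R^p$ with*

$$(\ell(Y_{ij}))_{i,j\le m}\succeq0\qquad\text{for all }\ell\in\mathcal L.\tag{6}$$

*It is enough to have symmetric arrays $Y^\nu$ whose diagonals converge to the tuple and such that, for each $\ell\in\mathcal L$, the distance from $(\ell(Y^\nu_{ij}))$ to the positive semi-definite cone tends to zero.*

**Proof.** For a symmetric array, define $Q(z)=\sum_{i,j}z_iz_jY_{ij}$ on the hyperplane $\sum_iz_i=1$. Then $Q(e_i)=Y_{ii}$ and $\ell(Q(z))=\sum_{i,j}z_iz_j\ell(Y_{ij})$. A quadratic form that is non-negative on this hyperplane is non-negative everywhere, by scaling and continuity. Hence $Q$ has values in $\mathcal Y$ exactly when (6) holds, and (6) implies interpolability.

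Conversely, suppose $y_i=Q_0(v_i)$ with $Q_0$ as in Definition 2. Let $Y_{ij}$ be its polarization at $(v_i,v_j)$. Then $Q(z)=Q_0(\sum_iz_iv_i)\in\mathcal Y$, so (6) holds.

For the last claim, project the off-diagonal entries of $Y^\nu$ orthogonally onto the span of the gradients of the functions in $\mathcal L$. This changes no value $\ell(Y_{ij}^\nu)$. For each $\ell$ these values are bounded, since the matrices have bounded diagonals and approach the positive semi-definite cone. The arrays are therefore bounded, and any limit point satisfies (6). ∎

## Appendix B. Proofs

### B.1 Proof of Thm. 1

We follow the projection argument of [1]. Let $\Pi$ be the orthogonal projection onto $\mathcal H_n$. If $q$ has the form (2) on $\mathcal H_n$, then

$$q(\Pi u)=\big[\sigma_0(\Pi u)+\|u-\Pi u\|^2\sigma_1(\Pi u)\big]+(1-\|u\|^2)\,\sigma_1(\Pi u),$$

so $q\circ\Pi\in\mathcal C$. Replacing $T_A$ by $T_A\circ\Pi$ therefore preserves membership in $\Theta_t$. It also preserves the values at the points $x_i$ and does not increase $\Omega$.

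We may thus restrict (1) to symmetric tensors over $\mathcal H_n$. They form a space of dimension at most $p\binom{n+t}t$ and give functions of the form (4). For these tensors, the display shows that (2) needs to be checked only on $\mathcal H_n$.

Write $\sigma_0$ and $\sigma_1$ with positive semi-definite Gram matrices in the monomial bases on $\mathcal H_n$. Their orders are at most $\binom{n+2}2$ and $n+1$. The integral of (2) over the unit ball is at least a positive constant times the sum of their traces. A convergent sequence of polynomials of the form (2) thus has bounded Gram matrices, so its limit has the same form.

The feasible set is therefore closed. It is non-empty because it contains the constant maps with values in $\mathcal Y$. The objective is lower semi-continuous and coercive, so a solution exists. In Definition 1 we take for $V$ the polynomial maps of degree at most $t$.

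If $\mathcal Y$ is a polyhedron, Farkas' lemma writes every $\ell\in\mathcal L$ as a non-negative combination of the facet inequalities and the constant $1$. Only the facets then need to be certified.

Finally, $f_A$ is linear in $\Psi(x)=(\phi(x)^{\otimes j})_{j\le t}$, with coefficients of norm $\sqrt{\Omega(A)/\lambda}$. If $\phi$ is $C^1$, the derivative of $\Psi$ is bounded and uniformly continuous, which gives P4. ∎

### B.2 Proof of Thm. 2

Part (a) is the universality of $\phi$.

**Proof of (b).** By a partition of unity, it is enough to approximate $f=\sum_{j=1}^m\chi_jy_j$. Here $y_j\in\mathcal Y$, and the $\chi_j\ge0$ are continuous with sum one. The proof of Lemma 1 gives a quadratic map $Q$ from the hyperplane $\sum_jz_j=1$ to $\mathcal Y$ with $Q(e_j)=y_j$.

Cut $[0,1]$ into consecutive intervals $J_j(x)$ of lengths $\chi_j(x)$. For $r=1,\dots,N$, set

$$z^r_j(x)=N\cdot\operatorname{length}\big(J_j(x)\cap[\tfrac{r-1}N,\tfrac rN]\big).$$

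Each $z^r$ is a continuous map into the simplex, and $\frac1N\sum_rz_j^r=\chi_j$. For each $x$, the vector $z^r(x)$ is a vertex for all but at most $m-1$ values of $r$. At a vertex, $Q(z)=\sum_jz_jy_j$. Hence $\frac1N\sum_rQ(z^r(x))\to f(x)$ uniformly as $N\to\infty$.

Now fix $N$. Approximate the first $m-1$ coordinates of each $z^r$ by linear forms in $\phi$, and choose the last coordinate so that the sum is one. This gives affine maps $Z^r$ on $\mathcal H$ and the approximant $T=\frac1N\sum_rQ\circ Z^r$. For $\ell\in\mathcal L$, the quadratic polynomial $\ell\circ T$ is non-negative everywhere. It is therefore a sum of squares of affine functions, and belongs to $\mathcal C$. ∎

Part (c) needs two lemmas.

**Lemma 2.** *For every $q\in\mathcal P$ there is a constant $R$ with $R\pm q\in\mathcal C$.*

**Proof.** The space $\mathcal P$ is spanned by products $abc$ in which each factor is $1$ or a linear form of norm one. For such a form, $1-b^2=(\|u\|^2-b^2)+(1-\|u\|^2)$, and the first term is a sum of squares of linear forms on each finite-dimensional subspace. All terms on the right side of

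$$2\pm2abc=(ab\pm c)^2+(1-a^2)+a^2(1-b^2)+(1-c^2)$$

are therefore certified. ∎

The next lemma is the main step. It replaces products by new linear forms, as in Shor's lifting [13]. Identity (5) keeps the resulting corrections cubic.

**Lemma 3.** *Let $q\in\mathcal P$ satisfy $q\circ\phi\ge0$, and let $\varepsilon>0$. There is $\omega\in\mathcal P\cap\mathcal C$ with $\|\omega\|_\phi\le\varepsilon$ and $q+\omega\in\mathcal C$.*

**Proof.** For $F\in\mathcal P$, define

$$\|F\|_*=\inf\{\|\omega\|_\phi:\ \omega\in\mathcal P,\ \ \omega+F\in\mathcal C,\ \ \omega-F\in\mathcal C\}.$$

This is finite by Lemma 2, and it is a seminorm because $\mathcal C$ is a convex cone. Certified functions are non-negative on $\phi(\mathcal X)$, so $\|F\|_\phi\le\|F\|_*$. We show that equality holds.

*Step 1: affine functions.* Let $F$ be affine and $\tau>\|F\|_\phi$. Set $\omega=(\tau^2+F^2)/(2\tau)$. Then $\omega\pm F=(\tau\pm F)^2/(2\tau)\in\mathcal C$ and $\|\omega\|_\phi\le\tau$. Thus $\|F\|_*=\|F\|_\phi$.

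*Step 2: lowering the degree.* Let $g$ be a linear form, let $a$ be a linear form of norm one, and let $b$ be either $1$ or a linear form. Fix $\tau>0$.

The map $x\mapsto g(\phi(x))\phi(x)$ is continuous with compact range. It is therefore a uniform limit of its projections onto finite-dimensional subspaces. Approximating each coordinate of such a projection by universality, we find a finite-rank operator $G$ with

$$\sup_x\|g(\phi(x))\phi(x)-G\phi(x)\|\le\tau.$$

Let $\rho$ be the polynomial (5). Its right side shows that $\rho\in\mathcal P$. Its left side, together with $\|\phi(x)\|=1$, shows that $\|\rho\|_\phi\le\tau^2$.

Put $v(u)=g(u)u-Gu$ and $g'=a\circ G$, and let $\Delta=a\circ v=ag-g'$. Then

$$\rho-\Delta^2=\big(\|v\|^2-a(v)^2\big)+(1-\|u\|^2)g^2\in\mathcal C,$$

because the first term is the squared norm of an orthogonal projection of $v$. Set $\omega=(\tau^2b^2+\rho)/(2\tau)\in\mathcal P$. We have

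$$\omega\pm b\Delta=\frac{(\tau b\pm\Delta)^2+(\rho-\Delta^2)}{2\tau}\in\mathcal C.$$

Hence $\|bag-bg'\|_*\le\tau(\|b\|_\phi^2+1)/2$, which tends to zero with $\tau$.

*Step 3: equality of the seminorms.* By Step 2, a product of three linear forms is a $\|\cdot\|_*$-limit of products of two. A product of two is in turn a limit of linear forms. So affine functions are $\|\cdot\|_*$-dense in $\mathcal P$. Both seminorms are continuous for $\|\cdot\|_*$, and they agree on affine functions by Step 1. They are therefore equal.

*Step 4: conclusion.* Approximating $\sqrt{q\circ\phi}$ gives a linear form $g$ with $\|q-g^2\|_\phi<\varepsilon$. By Step 3 there is $\omega\in\mathcal P$ with $\|\omega\|_\phi\le\varepsilon$ and $\omega\pm(q-g^2)\in\mathcal C$. Averaging the two signs gives $\omega\in\mathcal C$. Adding $g^2$ to $\omega+(q-g^2)$ gives $q+\omega\in\mathcal C$. ∎

**Proof of (c).** We prove the following claim by induction on $p\ge0$.

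*Let $U\subseteq\mathbb R^p$ be open, convex and not in a slab. Let $f\in C(\mathcal X,U)$ and $\varepsilon>0$. Then there are $T\in\mathcal P^p$ and a non-empty polytope $K\subset U$ such that $\|T\circ\phi-f\|_\infty\le\varepsilon$, and $\ell\circ T\in\mathcal C$ for every affine function $\ell$ that is non-negative on $K$.*

The claim implies (c), with $U$ the interior of $\mathcal Y$. Indeed, any $f\in C(\mathcal X,\mathcal Y)$ is the limit of the $U$-valued functions $(1-\delta)f+\delta y_0$, where $y_0\in U$ and $\delta\downarrow0$. Moreover, every $\ell\in\mathcal L$ is non-negative on $K$.

The case $p=0$ is trivial. For $p\ge1$, the set $U$ is unbounded, so it has a unit recession direction $e$. Choose orthonormal coordinates $y=(y',y_p)$ with $e=e_p$, and let $\pi(y)=y'$. The set $\pi(U)$ is open, convex and not in a slab.

Apply the induction hypothesis to $\pi\circ f$, obtaining $T'$ and $K'\subset\pi(U)$. Approximate the last coordinate of $f$ by $g\circ\phi$, with $g$ a linear form. Since $f(\mathcal X)$ is a compact subset of $U$, we can make these approximations so accurate that $T_0=(T',g)$ satisfies

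$$\|T_0\circ\phi-f\|_\infty\le\varepsilon/2,\qquad T_0(\phi(\mathcal X))\subset U.$$

Choose a polytope $K_0\subset U$ that contains the compact set $T_0(\phi(\mathcal X))$ and one preimage under $\pi$ of each vertex of $K'$. The polyhedron $K_1=K_0+\mathbb R_+e$ lies in $U$, and $\pi(K_1)\supseteq K'$. Since $e$ is a recession direction of $K_1$, it is defined by finitely many affine inequalities of two kinds:

$$\ell'_j(y')\ge0,\qquad y_p-\ell''_i(y')\ge0.$$

Each $\ell'_j$ is non-negative on $K'$, so $\ell_j'\circ T'\in\mathcal C$. Each $q_i=g-\ell_i''\circ T'$ belongs to $\mathcal P$ and is non-negative on $\phi(\mathcal X)$. Lemma 3 gives $\omega_i\in\mathcal P\cap\mathcal C$ with $q_i+\omega_i\in\mathcal C$ and $\sum_i\|\omega_i\|_\phi\le\varepsilon/2$. Set

$$T=\Big(T',\ g+\sum_i\omega_i\Big).$$

Then $\|T\circ\phi-f\|_\infty\le\varepsilon$, and every defining inequality of $K_1$ is certified after composition with $T$. By Lemma 2, so is $R-y_p\ge0$ for large $R$. Take $K=K_1\cap\{y_p\le R\}$. This is a polytope in $U$, and it contains $T(0)$. Farkas' lemma extends the certificates to every affine function that is non-negative on $K$. ∎

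### B.3 Proof of Thm. 3

**An obstruction.** Let $\ell\in\mathcal L$, and suppose that a linear form $c$ is bounded and non-constant on the face $\mathcal Y\cap\{\ell=0\}$. Then two points of this face with different values of $c$ are not interpolable.

Indeed, restricting an interpolating map to a line would give a quadratic curve $Q:\mathbb R\to\mathcal Y$ through both points. The non-negative quadratic $\ell\circ Q$ has two zeros, so it vanishes identically and $Q$ stays in the face. Then $c\circ Q$ is a bounded non-constant polynomial, which is impossible.

**Proof of (a).** For a cone with apex $y_0$, use $Q(z)=y_0+\sum_jz_j^2(y_j-y_0)$.

A polyhedron is the orthogonal sum of a linear subspace $\Lambda$ and a polyhedron $\mathcal Y_0$ with at least one vertex. If $\mathcal Y$ is not a translated cone, then $\mathcal Y_0$ has at least two vertices, and hence a bounded edge. The sum of this edge and $\Lambda$ is a face to which the obstruction applies. ∎

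**Proof of (b).** Since $\psi$ is not affine, the interior $I$ of the domain of $\psi^*$ is non-empty. For $r\in I$, define

$$\ell_r(\alpha,\beta)=\beta-r\alpha+\psi^*(r).$$

A closed convex function of one variable equals its limit from the inside at each finite endpoint of its domain. Together with $\psi=\psi^{**}$, this gives $\mathcal Y=\bigcap_{r\in I}\{\ell_r\ge0\}$.

The face $\mathcal Y\cap\{\ell_r=0\}$ is a segment lying over the non-empty compact interval $\partial\psi^*(r)$. If $\mathcal Y$ is quadratic, the obstruction shows that this segment is a point, so $\psi^*$ is $C^1$ on $I$. The same holds by (F3) if $\psi^*$ is operator convex. We may therefore assume that $\psi^*$ is $C^1$ on $I$.

For $s,s'\in I$, let $Y(s,s')=(\alpha,\beta)$ be the point for which $r\mapsto r\alpha-\beta$ is the chord of $\psi^*$ through $s$ and $s'$, or the tangent if $s=s'$. Then $y(s):=Y(s,s)$ is the unique point of $\mathcal Y$ with $\ell_s=0$. For $r\ne s,s'$, Newton's interpolation formula gives

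$$\ell_r(Y(s,s'))=(r-s)(r-s')\,\psi^*[s,s',r].\tag{7}$$

*Necessity.* Let $\mathcal Y$ be quadratic, and let $s_1,\dots,s_m\in I$ be distinct. Lemma 1 gives an array with diagonal $(y(s_i))$ satisfying (6). In a positive semi-definite matrix, a zero diagonal entry forces its row to vanish. Hence $\ell_{s_i}(Y_{ij})=\ell_{s_j}(Y_{ij})=0$, and so $Y_{ij}=Y(s_i,s_j)$.

By (6) and (7), the matrix $(\psi^*[s_i,s_j,r])_{i,j}$ is positive semi-definite whenever $r,s_1,\dots,s_m$ are distinct. This property is preserved by translations and averages. It therefore passes to convolutions of $\psi^*$ with smooth compactly supported probability densities, on slightly smaller intervals. For these smooth functions it extends to coinciding points by continuity, so they are operator convex by (F3). Their pointwise limit $\psi^*$ is then operator convex on $I$.

*Sufficiency.* Let $\psi^*$ be operator convex, and take any $s_1,\dots,s_m\in I$. By (7) and (F3), the matrix $(\ell_r(Y(s_i,s_j)))$ is positive semi-definite for every $r\in I$. The associated map $Q$ in the proof of Lemma 1 thus has values in $\mathcal Y$. So every tuple from $\Gamma=\{y(s):s\in I\}$ is interpolable.

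By Lemma 1, the set of interpolable $m$-tuples is closed and convex. It is also stable under adding a recession direction of $\mathcal Y$ to one entry, since this adds a non-negative number to a diagonal entry in (6). It therefore contains $Z^m$, where $Z\subseteq\mathcal Y$ is the closure of the sum of $\operatorname{conv}\Gamma$ and the recession cone of $\mathcal Y$.

It remains to show that $Z=\mathcal Y$. The set $Z$ is the epigraph of a closed convex function $\zeta\ge\psi$. Since $\Gamma\subset Z$, we have $\zeta^*=\psi^*$ on $I$. If $b=\sup I$ is finite, then $(1,b)$ is a recession direction of $\mathcal Y$, so $\zeta^*=+\infty$ on $(b,\infty)$. The same argument applies to the left of $I$. The two closed convex functions $\zeta^*$ and $\psi^*$ therefore agree everywhere, and $\zeta=\psi$. ∎

### B.4 Proof of Thm. 4

If $\mathcal Y$ does not lie in a slab, apply Thms. 1 and 2(c) to the Gaussian kernel, whose feature map is $C^1$.

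Conversely, let $c\ne0$ be a linear form that is bounded on $\mathcal Y$, and suppose that a model satisfies P1–P4. The functions $g_\theta=c\circ f_\theta$ are uniformly bounded.

*Step 1: at each interior point $a$ of $\mathcal X$, $\sup_\theta|\partial_1g_\theta(a)|$ is finite.* Suppose instead that $|\partial_1g_{\theta_j}(a)|\to\infty$. For small $h>0$, consider the subspace that P3 assigns to the points $a$ and $a+he_1$. For each $j$, it contains a minimizer $\theta_j^h$ of

$$h^{-4}\sum_{x\in\{a,\,a+he_1\}}\|f_\theta(x)-f_{\theta_j}(x)\|^2+\Omega(\theta).$$

Comparison with $\theta=\theta_j$ gives, at both points $x$,

$$\Omega(\theta_j^h)\le\Omega(\theta_j),\qquad\|f_{\theta_j^h}(x)-f_{\theta_j}(x)\|\le h^2\sqrt{\Omega(\theta_j)}.$$

By P4, the Arzelà–Ascoli theorem and a diagonal argument, there is a sequence $h\to0$ along which $g_{\theta_j^h}$ converges in $C^1$, for every $j$, to a function $g_j$. The difference quotients of $g_{\theta_j^h}$ and $g_{\theta_j}$ between the two points differ by $O(h)$. Hence $\partial_1g_j(a)=\partial_1g_{\theta_j}(a)$.

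For each $h$, P1 and P3 place all the functions $g_{\theta_j^h}$ in a space of dimension at most $N(2)+1$. Linear dependence is preserved under limits, so the functions $g_j$ also span a space of dimension at most $N(2)+1$. On this space, $g\mapsto\partial_1g(a)$ is continuous for the uniform norm. The $g_j$ are uniformly bounded, which contradicts $|\partial_1g_j(a)|\to\infty$.

*Step 2: contradiction with universality.* The closed sets $\{a:\sup_\theta|\partial_1g_\theta(a)|\le R\}$, for $R\in\mathbb N$, cover the interior of $\mathcal X$. By Baire's theorem, one of them contains a ball, with center $a$ say. Thus

$$|g_\theta(a+he_1)-g_\theta(a)|\le Rh$$

for all $\theta$ and all small $h>0$. Choose $y,y'\in\mathcal Y$ with $c(y)\ne c(y')$, and then $h$ with $Rh<|c(y)-c(y')|$. A continuous $\mathcal Y$-valued function equal to $y$ at $a$ and to $y'$ at $a+he_1$ is not a limit of functions $f_\theta$. This contradicts P2. ∎

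### B.5 Proof of Thm. 5

**Test problems.** Fix distinct points $a,b\in\mathcal X$. Their features are linearly independent, so $\kappa=k(a,b)<1$. Let $y_1,\dots,y_m\in\mathcal Y$ with $m\le n-1$, and set $y_i=y_1$ for $m<i\le n$.

For each $\nu\ge1$, choose distinct points with $x_1=a$, $x_n=b$, and $x_2,\dots,x_{n-1}$ within $1/\nu$ of $a$. Write $u_i=\phi(x_i)$. Then

$$u_1^\top u_n=\kappa,\qquad u_i^\top u_j\to1\ \text{ as }\nu\to\infty,\ \text{ for }i,j\le n-1.$$

By convexity of $\mathcal Y$, some function in $C(\mathcal X,\mathcal Y)$ takes the values $y_i$ at the points $x_i$. By P2, some $\theta_0$ fits these values with total squared error at most $1/(2\nu^2)$. The squared error of any least-squares solution exceeds this by at most $\Omega(\theta_0)/\mu$. Taking $\mu$ large, we obtain $T=T^\nu\in V$ with

$$T(S^{n-1})\subseteq\mathcal Y,\qquad\|T(u_i)-y_i\|\le1/\nu\quad\text{for all }i.\tag{8}$$

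By (F1), applied to each output coordinate, if $s<D_j$ then every element of $V$ is the restriction of a polynomial map of degree less than $j$.

**Proof of (a).** Suppose that $c\ne0$ is bounded on $\mathcal Y$, and take $m=2$ with $c(y_1)\ne c(y_2)$. The functions $c\circ T^\nu$ form a bounded subset of a finite-dimensional space of continuous functions. They are therefore equicontinuous. This contradicts (8), since $\|u_1-u_2\|\to0$.

If $s<D_1=n$, every element of $V$ is constant, which also contradicts (8) when $y_1\ne y_2$.

**Proof of (b).** Choose a non-constant $\ell\in\mathcal L$, and take $m=2$ with $\ell(y_1)\ne\ell(y_2)$. Suppose $s<D_2$. Then $\ell(T(u))=\beta+w^\top u$ on the sphere, and non-negativity gives $\beta\ge\|w\|$. Hence

$$\ell(T(u_1))+\ell(T(u_n))\ \ge\ \|w\|\,(2-\|u_1+u_n\|)\ =\ \|w\|\,\big(2-\sqrt{2+2\kappa}\big).$$

The left side is bounded in $\nu$, so $\|w\|$ is bounded. It follows that $\ell(T(u_1))-\ell(T(u_2))\to0$, which contradicts (8). Thus $s\ge D_2$.

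For $\mathcal Y=\mathbb R_+$, the same argument shows that $V$ contains the harmonics of some degree $j\ge2$. It also contains a non-zero non-negative function. Averaging this function over the orthogonal group shows that $V$ contains the constants. Hence $s\ge1+D_2=n(n+1)/2$. Equality forces $V$ to be the sum of the harmonics of degrees $0$ and $2$, which is the space of quadratic forms on the sphere.

**Proof of (c).** Suppose $s<D_3$. We show that every tuple $(y_1,\dots,y_m)$ with $m\le n-1$ is interpolable.

Extend $T$ to a polynomial map of degree at most two on $\mathbb R^n$, and let $Y(u,u')$ be its polarization. Adding $(1-u^\top u')w$ to $Y$, with $w\in\mathbb R^p$, does not change $T$ on the sphere. Since $\kappa<1$, we can choose $w$ so that $Y(u_1,u_n)=0$. This choice does not depend on any $\ell\in\mathcal L$.

Now fix $\ell\in\mathcal L$. By (F2), there is $\gamma=\gamma^\nu$ such that

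$$M(u,u')=\ell(Y(u,u'))-\gamma\,(1-u^\top u')$$

satisfies $M(u,u)\ge0$ on $\mathbb R^n$. The function $M$ is symmetric and affine in each variable. As in Lemma 1, the matrix $(M(u_i,u_j))_{i,j\le n}$ is therefore positive semi-definite.

Its diagonal entries $\ell(T(u_i))$ are bounded in $\nu$ by (8), so all its entries are bounded. In particular $M(u_1,u_n)=\ell(0)-\gamma(1-\kappa)$ is bounded, and hence so is $\gamma$. For $i,j\le m$ we have $u_i^\top u_j\to1$, which gives

$$\ell(Y(u_i,u_j))=M(u_i,u_j)+o(1).$$

The arrays $(Y(u_i,u_j))_{i,j\le m}$ have diagonals converging to $(y_1,\dots,y_m)$, and they satisfy the last condition of Lemma 1. The tuple is therefore interpolable. ∎
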